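\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\state}{\mathsf{state}}
\newcommand{\countop}{\mathsf{count}}
\newcommand{\Out}{\mathsf{Out}}

\title{A One-Rule Proof of the Completion Complexity Theorem for \textsc{Monir}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compliance verdict may depend on how missing evidence is filled in. For
admissible rule bases in the four-valued language \textsc{Monir}, Yang, Wu, and
Ji showed that possible and necessary verdicts lie in NP and coNP under every
polynomial-time aggregation policy, and that one such policy attains both
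bounds. This paper gives a self-contained proof with a simpler reduction. A CNF
formula becomes the target of a single unconditional prohibition. The resulting
rule base has no auxiliary factual atoms and no dependency edges, and it
saturates in two transitions. It produces no conflicts, so both completeness
results also hold for the reference policy of \textsc{Monir}.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A design is often checked against a standard while some facts about it are
still open. A reviewer then needs to know whether some way of settling those
facts leads to a violation, and whether every way leads to compliance.
\citet{yang2026a} formalize these questions in \textsc{Monir}. Their theorem on
completion-based compliance membership, which we take as their main result,
gives NP and coNP upper bounds for admissible rule bases and polynomial-time
policies, with matching hardness for one policy.

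Their reduction simulates a CNF formula by factual rules. For $h$ clauses and
$L$ literal occurrences, it uses $L+3$ rules and $h+2$ auxiliary atoms. Support
passes from literals to clause atoms, then to a trigger, and then to the target
of an obligation. Clause atoms may receive conflicting support, and the proof
introduces a policy $\Pi_{\mathsf{sat}}$ that looks only at violations. Another
version of their paper states the NP part and outlines the same reduction
\citep[Theorem~7]{yang2026b}.

The closest precedent for our argument comes from business-process compliance.
\citet{tosatto2021} reduce the tautology problem to full compliance by placing
a whole formula inside one unconditional obligation. We borrow this idea.
\textsc{Monir} targets have no disjunction connective, but they allow counts,
and it is standard that a clause is an at-least-one cardinality constraint
\citep[see][]{dixon2004}. On complete and consistent evidence, such a count has
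its classical value. The formula can therefore be prohibited directly, and no
simulation is needed.

This gives two improvements.
\begin{enumerate}
\item Both lower bounds follow from one rule, whose entire run fits on one
line.
\item They hold for the reference diagnostic policy $\Pi_0$ as well as for
$\Pi_{\mathsf{sat}}$, so no policy has to be designed for the proof.
\end{enumerate}
The upper bounds use the same guess-and-evaluate argument as the original. We
prove them in full, with the path recurrence of \citet{bellman1958} in place of
strongly connected components and the graph characterization of admissibility.

\section{Preliminaries}
\label{sec:preliminaries}

The only result used without proof is that SAT, the satisfiability problem for
propositional CNF formulas, is NP-complete under polynomial-time many-one
reductions \citep{cook1971,karp1972}. Its complement is therefore
coNP-complete.

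We assume that a formula has at least one clause and that each clause is a
nonempty list of distinct literals. To arrange this, delete repetitions,
replace a formula without clauses by $x$, and replace a formula with an empty
clause by $x\wedge\neg x$. We write $\ell^\circ$ for the complement of a
literal $\ell$, and $\overline\epsilon$ for the sign opposite to
$\epsilon\in\{+,-\}$.

\section{\textsc{Monir}-core}
\label{sec:monir-core}

This section restates the definitions of \citet{yang2026a} that the theorem
involves. A reader who knows them can turn to
Section~\ref{sec:semantic-properties}.

\subsection{Language and Support}

Fix a finite set $\mathcal P$ of factual atoms. Conditions are conjunctions of
$\top$, literals over $\mathcal P$, and counts
$\countop_{[l,u]}(b_1,\ldots,b_k)$ of distinct literals, where $k\geq1$ and
$0\leq l\leq u\leq k$. A normative condition may also use state atoms
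$\state(s,n)$ in place of literals. A \emph{target} is a nonempty conjunction
of literals and counts of literals.

A \emph{rule base} $\mathcal B$ is a finite set $R_{\mathcal B}$ of uniquely
named factual rules $n:\kappa\leadsto\ell$ and normative rules
$n:\alpha\Rightarrow\omega$. The body $\kappa$ is a condition, and the body
$\alpha$ is a normative condition. The output $\omega$ is
$\mathsf{exempt}(n')$ or $M(\tau)$, for a target $\tau$ and
$M\in\{\mathsf O,\mathsf F,\mathsf P,\mathsf R,\mathsf{NR}\}$. State atoms and
exemptions must name normative rules of $\mathcal B$. Obligations
($\mathsf O$) and prohibitions ($\mathsf F$) are \emph{hard}. In subscripts we
identify a rule with its name.

\begin{definition}[Configurations and rule states]
The \emph{carriers} are the factual atoms, fresh symbols $c_r,e_r$ for each
normative rule $r$, and a fresh symbol $m_r$ for each hard rule $r$. A
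\emph{bit} is a signed carrier $(\epsilon,a)$, where $e_r$ takes only the sign
$+$. A \emph{diagnostic} is a record $\mathsf{conf}(a)$ or
$\mathsf{flow}(q,a)$, for a carrier $a$ and a rule $q$. A \emph{configuration}
$\Gamma=\langle S,D\rangle$ consists of a set of bits and a set of diagnostics.

A normative rule $r$ is \emph{pending}, \emph{out}, \emph{applicable}, or
\emph{contested} when $c_r$ has in $S$ no sign, only $-$, only $+$, or both
signs, respectively. It is \emph{exempted} when $(+,e_r)\in S$, and
\emph{issued} when $(+,c_r)\in S$ and it is not exempted. An issued hard rule
is \emph{fulfilled} when $(+,m_r)\in S$, \emph{violated} when $(-,m_r)\in S$,
and \emph{unknown} when neither holds.
\end{definition}

\begin{definition}[Readings]
\label{def:readings}
Identify the literals $p$ and $\neg p$ with the bits $(+,p)$ and $(-,p)$.
The positive and negative readings of an expression $e$ in
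$\Gamma=\langle S,D\rangle$ are
\[
\begin{array}{l|l|l}
e & \Gamma\Vdash^+e & \Gamma\Vdash^-e\\
\hline
\top & \text{always} & \text{never}\\
\ell & \ell\in S & \ell^\circ\in S\\
\state(s,n) & \text{rule $n$ has state $s$} & \text{never}\\
e_1\wedge e_2 & \Gamma\Vdash^+e_1\text{ and }\Gamma\Vdash^+e_2
              & \Gamma\Vdash^-e_1\text{ or }\Gamma\Vdash^-e_2\\
\countop_{[l,u]}(b_1,\ldots,b_k) & l\leq P\leq u & P>u\text{ or }k-N<l
\end{array}
\]
where $P=|\{i\mid\Gamma\Vdash^+b_i\}|$ and $N=|\{i\mid\Gamma\Vdash^-b_i\}|$.
\end{definition}

\subsection{Transitions and Admissible Saturation}

\begin{definition}[Transitions]
\label{def:transitions}
For $Q\subseteq R_{\mathcal B}$, the transition $\Gamma\to_Q\Gamma'$ keeps all
records of $\Gamma$ and adds the bits that the rules $q\in Q$ produce. All
tests in the following list are made in $\Gamma$.
\begin{enumerate}
\item A factual rule with head $\ell$ produces $\ell$ if its body reads $+$,
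and $\ell^\circ$ if its body reads $-$.
\item A normative rule produces $(\epsilon,c_q)$ if its body reads $\epsilon$.
\item An issued rule with output $\mathsf{exempt}(n)$ produces $(+,e_n)$.
\item An issued hard rule whose target reads $\epsilon$ produces
$(\epsilon,m_q)$ if it is an obligation, and $(\overline\epsilon,m_q)$ if it is
a prohibition.
\end{enumerate}
Let $\Out(q)$ be the set of carriers that these clauses allow $q$ to write,
disregarding the tests. The transition also adds $\mathsf{conf}(a)$ for each
carrier $a$ that has both signs afterwards. For $q\in Q$ and $a\in\Out(q)$, it
adds $\mathsf{flow}(q,a)$ if a bit of $a$ is produced and the governing
expression has both readings in $\Gamma$. That expression is the target of $q$
when $a=m_q$, and the body of $q$ otherwise.
\end{definition}

The \emph{inputs} of a rule $q$ include the factual atoms in its body and, if
$q$ is hard, in its target. Those occurring there inside a count with $u<k$ are
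\emph{critical}. A normative rule has further inputs, all critical: $e_q$, and
the carriers $c_n,e_n,m_n$ (where defined) of each rule $n$ named by a state
atom in its body. The \emph{dependency graph} on $R_{\mathcal B}$ has an edge
$q'\to q$ when $\Out(q')$ contains an input of $q$. Its weight $w(q',q)$ is $1$
if $\Out(q')$ contains a critical input of $q$, and $0$ otherwise.

\begin{definition}[Default saturation]
\label{def:saturation}
A rule base is \emph{admissible} if some $\lambda:R_{\mathcal B}\to\mathbb N$
satisfies $\lambda(q')+w(q',q)\leq\lambda(q)$ on every edge. In that case, let
$\lambda_{\min}(q)$ be the largest weight of a directed path, possibly of
length zero, that ends at $q$. The nonempty level sets of $\lambda_{\min}$ are
the \emph{strata}. Starting from $\Gamma_0$, take the strata $Q$ in increasing
order and iterate $\to_Q$ for each until nothing changes. The outcome is
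$\Gamma^{\mathsf{st}}_{\mathcal B,\Gamma_0}$.
\end{definition}

\subsection{Policies and Completion Queries}

An \emph{aggregation policy} $\Pi$ assigns to $\mathcal B$ and a saturated
$\Gamma=\langle S,D\rangle$ a set $A$ of report items and a set $C$ of labelled
conflicts between the outputs of distinct issued rules. From $A$, $C$, and $D$
it forms a set $V_\Pi^{\mathcal B}(\Gamma)$ of verdicts. The policy is
\emph{polynomial-time} if membership in its report, conflict, and verdict sets
can be decided in polynomial time from $\mathcal B$ and $\Gamma$. As in the
original proof, the time bound for the verdict covers its whole evaluation from
$\mathcal B$ and $\Gamma$.

The \emph{reference diagnostic policy} $\Pi_0$ returns every verdict whose
condition holds:
\[
\begin{array}{l|l}
\text{verdict} & \text{condition}\\
\hline
\mathsf{noncompliant} & \text{some rule is violated}\\
\mathsf{undetermined} & \text{some rule is unknown, or is pending and not exempted}\\
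\mathsf{conflicted} & \text{$D\neq\emptyset$, some rule is contested, or $C$ has a conflict labelled $\mathsf{hard}$}\\
\mathsf{warning} & \text{$C$ has a conflict labelled $\mathsf{soft}$ or $\mathsf{warn}$}\\
\mathsf{compliant} & \text{none of the first three conditions holds.}
\end{array}
\]
Its report items are read off the states and syntax of individual rules. Its
conflicts come from a fixed table of label pairs, applied to outputs with
identical targets. The policy $\Pi_{\mathsf{sat}}$ reports only violations. Its
verdict is $\mathsf{noncompliant}$ if there is one, and $\mathsf{compliant}$
otherwise. Both policies are polynomial-time, since a scan of $\Gamma$, the
rules, and the pairs of rules evaluates them.

\begin{definition}[Completion queries]
Fix $\Pi$. An instance consists of an admissible $\mathcal B$, an initial
configuration $\langle S_0,D_0\rangle$, a set $U\subseteq\mathcal P$ of atoms
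with no bit in $S_0$, and a verdict $v$. A \emph{completion} is a set
$E\subseteq\{+,-\}\times U$ with exactly one bit for each atom of $U$. Put
\[
V(E)=V_\Pi^{\mathcal B}
\bigl(\Gamma^{\mathsf{st}}_{\mathcal B,\langle S_0\cup E,D_0\rangle}\bigr).
\]
\emph{Possible membership} holds if $v\in V(E)$ for some completion $E$.
\emph{Necessary membership} holds if $v\in V(E)$ for all completions $E$.
\end{definition}

\section{Semantic Properties}
\label{sec:semantic-properties}

This section bounds the cost of one evaluation, proves the completion theorem,
and compares the two reductions.

\subsection{Polynomial Evaluation}

\begin{lemma}[Cost of default saturation]
\label{lem:evaluation}
Given an admissible $\mathcal B$ and a configuration $\Gamma_0$, one can
compute $\Gamma^{\mathsf{st}}_{\mathcal B,\Gamma_0}$ in polynomial time.
\end{lemma}

\begin{proof}
The largest weight $\lambda_t(q)$ of a path with at most $t$ edges ending at
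$q$ satisfies
\[
\lambda_0(q)=0,\qquad
\lambda_{t+1}(q)=
\max\bigl(\{0\}\cup\{\lambda_t(q')+w(q',q)\mid q'\to q\}\bigr).
\]
Summing the admissibility inequalities around a cycle shows that it has weight
$0$. Cycles can thus be cut out of a path without changing its weight, so
$|R_{\mathcal B}|$ rounds of the recurrence give $\lambda_{\min}$.

A transition is deterministic, takes polynomial time, and removes nothing.
There are polynomially many bits and diagnostics, so each of the at most
$|R_{\mathcal B}|$ strata stabilizes after polynomially many transitions.
\end{proof}

\subsection{Completion Queries with One Rule}

\begin{theorem}[Complexity of completion queries]
\label{thm:main}
The following hold over admissible rule bases.
\begin{enumerate}
\item Under any polynomial-time policy, possible membership is in NP and
necessary membership is in coNP.
\item Under each of $\Pi_{\mathsf{sat}}$ and $\Pi_0$, possible membership of
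$\mathsf{noncompliant}$ is NP-complete and necessary membership of
$\mathsf{compliant}$ is coNP-complete. Hardness holds already for one rule and
the empty initial configuration.
\end{enumerate}
\end{theorem}

\begin{proof}
For 1, Lemma~\ref{lem:evaluation} makes $v\in V(E)$ decidable in polynomial
time. A completion therefore certifies possible membership, or the failure of
necessary membership.

For 2, let $\varphi$ be a CNF formula with clauses $K_1,\ldots,K_h$. Let
$\mathcal P=U$ be its set of variables, so that completions are truth
assignments. Take $S_0=D_0=\emptyset$ and the single rule
\[
r:\top\Rightarrow\mathsf F(\tau),
\qquad
\tau=\bigwedge_{j=1}^{h}\countop_{[1,|K_j|]}(K_j).
\]
This instance is built in polynomial time. Neither carrier in
$\Out(r)=\{c_r,m_r\}$ is an input of $r$, so the dependency graph has no edges
and the rule base is admissible.

Fix a completion $E$. If $t$ of the $k$ literals of a clause are true, then
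$P=t$ and $N=k-t$ in Definition~\ref{def:readings}. Its count thus reads $+$
iff $t\geq1$, and reads $-$ iff $t=0$. Hence $\tau$ has exactly one reading
$\epsilon$, and $\epsilon=+$ iff $E\models\varphi$. No factual bit is ever
added, so the whole run is
\[
\langle E,\emptyset\rangle
\;\to\;
\langle E\cup\{(+,c_r)\},\emptyset\rangle
\;\to\;
\langle E\cup\{(+,c_r),(\overline\epsilon,m_r)\},\emptyset\rangle .
\]
No diagnostic appears, because no carrier, body, or target has both signs. At
the end, $r$ is not pending, contested, or unknown, and it is violated iff
$E\models\varphi$. An output conflict would need two rules. Under either
policy, therefore,
\[
V(E)=
\begin{cases}
\{\mathsf{noncompliant}\}, & E\models\varphi,\\
\{\mathsf{compliant}\}, & E\not\models\varphi.
\end{cases}
\]
So $\mathsf{noncompliant}$ is possible iff $\varphi$ is satisfiable, and
$\mathsf{compliant}$ is necessary iff $\varphi$ is unsatisfiable.
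\end{proof}

\subsection{Relation to the Original Reduction}

Part~1, together with part~2 for $\Pi_{\mathsf{sat}}$, gives the theorem of
\citet{yang2026a}. Their reduction is correct for that policy, but its coNP
half does not carry over to $\Pi_0$. It contains a rule $\ell\leadsto d_j$ for
every literal $\ell$ of $K_j$. For the unsatisfiable formula
$x\wedge\neg x\wedge(x\vee y)$, the completion with $x$ true and $y$ false
gives $d_3$ both signs. The record $\mathsf{conf}(d_3)$ then prevents $\Pi_0$
from returning $\mathsf{compliant}$.

The original instances contain no counts, although the original theorem does
not claim this restriction. Our reduction can meet it at the cost of $h+1$
rules. Take fresh atoms $d_1,\ldots,d_h$ outside $U$, and use
\[
a_j:\bigwedge_{\ell\in K_j}\ell^\circ\leadsto\neg d_j
\quad(1\leq j\leq h),
\qquad
r:\top\Rightarrow\mathsf F(d_1\wedge\cdots\wedge d_h).
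\]
All edges have weight $0$, so the rule base is admissible and has one stratum.
The first transition adds $(+,c_r)$ and gives each $d_j$ exactly one sign,
which is $+$ iff $E$ satisfies $K_j$. The second adds
$(\overline\epsilon,m_r)$ as before, and again no diagnostic appears. The
verdicts are unchanged, so both hardness results also hold for count-free
admissible rule bases under $\Pi_{\mathsf{sat}}$ and $\Pi_0$.

\end{document}
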